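\documentclass{article}
\usepackage{amsmath,amssymb,bm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\ts}{\tau^{samp}}
\newcommand{\xt}{\widetilde{\bm{x}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ba}{\mathcal{B}}

\begin{document}

\title{Optimal Inference of Sample Complier Average Causal Effects with Few Compliers under the Gaussian Latent-Index Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When few units in an experiment are compliers, simulations suggest that Bayesian inference under a Gaussian latent-index (Heckman--Roy) model is far more precise than the Wald estimator. We determine how much precision this model can deliver for the sample complier average causal effect. We assume that the model is correct, that covariates and parameters are bounded, and that assignment and covariates are not nearly collinear. For every such assignment and parameter value, we give upper and lower bounds, matching up to constants, on the estimation error and on the length of uniformly valid intervals. The posterior median attains the optimal error. With $n$ units, $N$ expected compliers, continuous covariates, and complete randomization or rerandomization, the worst-case error has order $N^{-1/2}$ for $N\le n^{1/3}$, order $n^{-1/6}$ for $n^{1/3}\le N\le n^{2/3}$, and the Wald order $\sqrt n/N$ thereafter. The effect can thus be estimated consistently whenever $N\to\infty$, although intervals valid for all $N\ge1$ cannot shrink when $N=o(\sqrt n)$. Finally, when $\sqrt n\ll N\ll n$ and parameter uncertainty is negligible, the usual ``conservative'' imputation with error correlation one under-covers, and its coverage can tend to zero. Correlation minus one then gives the shortest valid interval to first order.
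\end{abstract}

\section{Introduction}

In many experiments, the offer of a treatment changes the behavior of only a small share of the units. The average effect among these units, the complier average causal effect (CACE), is identified under the assumptions of \citet{air}, but it is hard to estimate. With $n$ units and about $N$ compliers, the Wald estimator has error of order $\sqrt n/N$, and it is inconsistent when $N=O(\sqrt n)$ \citep{ss}. Randomization-based confidence sets for weak compliance have been developed by \citet{acl} and \citet{zjz2}. Without further restrictions, sets that are valid at every level of compliance must sometimes be unbounded \citep{dufour}.

Model-based Bayesian inference \citep{ir97} is the main alternative. \citet{zjz} apply it to the sample CACE, the average effect among the compliers in the experiment. Their model has a probit equation for treatment received and linear equations with jointly normal errors for the outcomes, as in \citet{heckman} and \citet{htv}. In their simulations it gives much smaller errors and shorter intervals than the Wald and regression adjustment estimators when compliers are few. It gains little from rerandomization, and it sometimes under-covers. Their theory concerns the Wald and regression adjustment estimators with a non-vanishing fraction of compliers, so it does not explain these findings.

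Part of an explanation is classical. The model is identified by its functional form even without an instrument, and its precision depends on collinearity between the covariates and the inverse Mills ratio \citep{ly}. Its information matrix can be singular \citep{lc}, and at such a point the maximum likelihood estimator can converge at rate $n^{-1/6}$ \citep{rcbr}. \citet{hm} develop robust inference for a general class of models with a nearly singular Jacobian. With few compliers, however, the instrument, the covariate effects on take-up and the selection effects can all be small together, at unrelated rates, and the estimand is itself random. We know of no result that gives the attainable precision throughout this range.

In this paper, we obtain that precision for point and interval estimation, assuming the model and the boundedness conditions of Sections 2 and 3. We show that the posterior median is rate optimal, and that with continuous covariates no design improves on the rate given by complete randomization. We construct finite closed intervals that are valid in finite samples and have optimal length at each parameter value. We also show that the choice of the unidentified error correlation in \citet{zjz} makes credible intervals too short when compliers are few, and how to correct it.

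The proofs rest on a description of the distance between any two distributions in the model that is uniform over parameters and designs. They also use several established ideas: parametrizing a skewed normal law by its cumulants \citep{azzalini,rcbr}, moduli of continuity \citep{dl,cl}, local minimax analysis of singular models \citep{hk}, and the testing approach to posterior contraction \citep{ggv}.

Sections 2 and 3 describe the model and the designs. Sections 4, 5 and 6 treat point estimates, confidence intervals and credible intervals. Section 7 discusses limitations. All proofs are in the Appendix.

\section{Sample CACE and the Latent-Index Model}

Unit $i=1,\ldots,n$ has covariates $\bm{x}_i\in\mathbb{R}^K$ and assignment $Z_i\in\{0,1\}$. Write $\xt_i=(1,\bm{x}_i^\top)^\top$. The potential treatments received and the potential outcomes are
\begin{equation}\label{model}
W_i(z)=I(\bm\beta^\top\xt_i+\alpha z+e_i>0),\qquad
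Y_i(w)=\bm\gamma_w^\top\xt_i+\pi_we_i+\sigma_w\eta_{iw},
\end{equation}
where $\alpha\ge0$ and $\bm\beta=(\beta_0,\bm\beta_x^\top)^\top$. The vectors $(e_i,\eta_{i0},\eta_{i1})$ are independent and jointly normal with standard margins. The error $e_i$ is independent of $(\eta_{i0},\eta_{i1})$, and $\mathrm{Corr}(\eta_{i0},\eta_{i1})=\rho\in[-1,1]$. This is the model of \citet{zjz}.

The data $\D$ consist of $W_i=W_i(Z_i)$ and $Y_i=Y_i(W_i)$. Let $\bm b=(\bm\beta,\alpha)$ and $\theta=(\bm b,\bm\gamma_0,\bm\gamma_1,\pi_0,\pi_1,\sigma_0^2,\sigma_1^2)$. The law of the potential variables is $P_{\theta,\rho}$. The law $P_\theta$ of the data does not depend on $\rho$.

Let $I_i=W_i(1)-W_i(0)$ indicate a complier, and let $n_{co}=\sum_iI_i$ and $N=N(\theta)=E(n_{co})$. The sample CACE and its population counterpart are
\[
\ts=\frac1{n_{co}}\sum_{i}I_i\{Y_i(1)-Y_i(0)\},\qquad
\tau(\theta)=\frac1N\sum_iE[I_i\{Y_i(1)-Y_i(0)\}].
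\]
By convention $\ts=\tau(\theta)$ if $n_{co}=0$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then
\begin{equation}\label{tau}
\tau(\theta)=(\bm\gamma_1-\bm\gamma_0)^\top\bar{\bm x}(\bm b)+(\pi_1-\pi_0)\,\bar e(\bm b),
\end{equation}
where $\bar{\bm x}$ and $\bar e$ are the averages of $\xt_i$ and $-(\bm\beta^\top\xt_i+\alpha v)$ over $i$ and $v\in[0,1]$, with weights proportional to $\phi(\bm\beta^\top\xt_i+\alpha v)$. This formula also defines $\tau(\theta)$ at $\alpha=0$.

Fix $B\ge2$. Let $\Theta_B$ be the set of $\theta$ with all coordinates at most $B$ in absolute value, $\alpha\ge0$ and $\sigma_w^2\ge1/B$. The parameter space is $\Theta=\Theta_{2B}$. Some results are stated on $\Theta_B$ to avoid its artificial boundary.

The prior $\Pi$ has a density on $\Theta$ bounded between two positive constants. The prior of \citet{zjz}, truncated to $\Theta$, is an example. Since $\rho$ is not identified, the analyst chooses a \emph{working correlation} $\tilde\rho$. A posterior draw of $\ts$ is obtained by drawing $\theta'$ from $\Pi(\cdot\mid\D)$ and imputing the unobserved variables from $P_{\theta',\tilde\rho}(\cdot\mid\D)$. Let $\widehat\tau^{Bayes}$ be the posterior median.

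\section{Complete Randomization, Rerandomization and Other Designs}

We allow any design that uses only the covariates and external randomness. All probabilities are conditional on the covariates and the realized assignment. The following condition is assumed throughout.

\begin{condition}\label{c1}
$\max_i|\bm x_i|\le B$, and the smallest eigenvalue of the empirical second moment matrix of $(1,\bm x_i,Z_i)$ is at least $1/B$.
\end{condition}

Positive constants, such as $c$, $C$ and $M$, depend only on $K$, $B$, the bounds on the prior density and any stated error probabilities, unless we say otherwise. They do not depend on $n$, $\theta$, the covariates or the assignment. We write $f\asymp g$ when $cg\le f\le Cg$. Under Condition \ref{c1}, $N\asymp n\alpha$, so $\alpha$ has the order of the fraction of compliers. Also, $\bar{\bm x}$ and $\bar e$ are bounded and Lipschitz in $\bm b$.

A second condition is needed only to simplify the rates.

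\begin{condition}\label{c2}
As $n\to\infty$, the empirical distribution of $(\bm x_i,Z_i)$ converges weakly to $F\times\mathrm{Bernoulli}(p)$, where $F$ has a density and $0<p<1$.
\end{condition}

Suppose the covariates are sampled from such an $F$ with bounded support, and the fraction assigned to treatment tends to $p$. Under complete randomization (CRE), the convergence holds in probability by the law of large numbers. The same is true under Mahalanobis distance based rerandomization (ReM) with a fixed threshold \citep{mr}, because its acceptance probability has a positive limit \citep{ldr}. For large $B$, conclusions drawn from Conditions \ref{c1} and \ref{c2} therefore hold with probability tending to one under both designs.

\section{Point Estimation of Sample CACE}

\subsection{Three Sources of Information}

The difficulty lies in the selection coefficients $\pi_w$, which determine how compliers differ from the other units receiving treatment $w$. Put $t_i=\bm\beta^\top\xt_i+\alpha Z_i$, and let $\kappa_{wj}(t)$ be the $j$th cumulant of $e_i$ given $I(t+e_i>0)=w$. Given $W_i=w$, the first three cumulants of $Y_i$ are
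\begin{equation}\label{cum}
m_{iw}=\bm\gamma_w^\top\xt_i+\pi_w\kappa_{w1}(t_i),\quad
v_{iw}=\sigma_w^2+\pi_w^2\kappa_{w2}(t_i),\quad
\pi_w^3\kappa_{w3}(t_i).
\end{equation}
Let $S_w$ be the root mean squared residual from the least squares regression of $\kappa_{w1}(t_i)$ on $\xt_i$, and let $V_w$ be the standard deviation of $\kappa_{w2}(t_i)$. Both are computed over all $n$ units.

Informally, the means reveal $S_w\pi_w$, the variances reveal $V_w\pi_w^2$, and the skewness reveals $\pi_w^3$. We therefore define
\[
\omega_w(\theta,u)=\max\{|y-\pi_w|:\ S_w|y-\pi_w|+V_w|y^2-\pi_w^2|+|y^3-\pi_w^3|\le u\}
\]
and $\omega=\omega_0+\omega_1$. Since $S_w$ and $V_w$ are bounded and $|y^3-\pi^3|\ge|y-\pi|^3/4$,
\begin{equation}\label{range}
c\min(u,1)\le\omega_w(\theta,u)\le(4u)^{1/3}.
\end{equation}

\subsection{The Optimal Error}

Define
\[
r(\theta,M)=\omega(\theta,M/\sqrt n)+N^{-1/2}.
\]
The following theorem says that this is the local minimax rate, and that the Bayesian method attains it without knowing which source of information is strongest.

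\begin{theorem}\label{t1}
Assume model \eqref{model} and Condition \ref{c1}. Let $\theta\in\Theta_B$ with $N\ge1$.

(i) For every $\epsilon>0$ there is $M$ such that, for all $\rho,\tilde\rho\in[-1,1]$,
\[
P_{\theta,\rho}\{|\widehat\tau^{Bayes}-\ts|>M\,r(\theta,M)\}\le\epsilon .
\]

(ii) There is $\theta'\in\Theta$, with the same $\bm b$ as $\theta$ and with total variation distance $\mathrm{TV}(P_\theta,P_{\theta'})\le0.01$, such that every estimator $\widehat\tau$ satisfies
\[
\max_{\vartheta\in\{\theta,\theta'\}}P_{\vartheta,0}\{|\widehat\tau-\ts|\ge c\,r(\theta,c)\}\ge1/4 .
\]
\end{theorem}

By \eqref{range}, the error is always $O_p(n^{-1/6}+N^{-1/2})$. Hence $\widehat\tau^{Bayes}$ is consistent whenever $N\to\infty$, however slowly. With continuous covariates the rate has a closed form.

\begin{theorem}\label{t2}
Let $\pi_*=\min(|\pi_0|,|\pi_1|)$ and fix $M>0$. Under Conditions \ref{c1} and \ref{c2}, for large $n$ and uniformly in $\theta\in\Theta$,
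\begin{equation}\label{closed}
\omega(\theta,M/\sqrt n)\asymp\frac1{\sqrt n\,(\alpha+|\bm\beta_x|^2+\pi_*^2)+n^{1/6}},
\end{equation}
with constants that also depend on $M$, $F$ and $p$. The lower bound in \eqref{closed} holds under Condition \ref{c1} alone.
\end{theorem}

The Wald estimator uses only the term $\alpha$. If the covariates predict take-up, or if both outcomes are correlated with it, so that $|\bm\beta_x|$ or $\pi_*$ is bounded away from zero, the optimal error is $N^{-1/2}$. This is smaller than $\sqrt n/N$ by the square root of the fraction of compliers. The last sentence of the theorem shows that no assignment satisfying Condition \ref{c1} improves on CRE by more than a constant factor. Both facts agree with the simulations of \citet{zjz}.

For given $\alpha$, the worst case is $\bm\beta_x=\bm0$ and $\pi_*=0$. Under Conditions \ref{c1} and \ref{c2}, the minimax error therefore has order
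\[
\begin{cases}
N^{-1/2},&1\le N\le n^{1/3},\\
n^{-1/6},&n^{1/3}\le N\le n^{2/3},\\
\sqrt n/N,&n^{2/3}\le N .
\end{cases}
\]
The model guarantees a better rate than the Wald estimator only when the fraction of compliers is $o(n^{-1/3})$.

\section{Confidence Intervals for Sample CACE}

Fix $a\in(0,0.1]$ and a lower bound $N_0\ge1$ on the expected number of compliers. An analyst with no such knowledge can take $N_0=1$. Call an interval \emph{honest} if it contains $\ts$ with probability at least $1-a$ for every $\rho$ and every $\theta\in\Theta$ with $N(\theta)\ge N_0$.

Let $\bm O_i$ have entries $I(W_i=w)Y_i^j$ for $w=0,1$ and $j=0,1,2,3$, and let $\bm\mu_i(\theta)=E_\theta\bm O_i$. Define
\[
d(\theta,\theta')^2=\frac1n\sum_i|\bm\mu_i(\theta)-\bm\mu_i(\theta')|^2,\qquad
\widehat\theta\in\arg\min_{\theta'\in\Theta}\sum_i|\bm O_i-\bm\mu_i(\theta')|^2 .
\]
Let $q_1(\theta')$ be the $1-a/2$ quantile of $d(\widehat\theta,\theta')$ under $P_{\theta'}$. Let $q_2(\theta')$ be the supremum over $\rho$ of the $1-a/2$ quantile of $|\ts-\tau(\theta')|$ under $P_{\theta',\rho}$. Both are determined by the model and can be simulated.

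Accept $\theta'\in\Theta$ if $N(\theta')\ge N_0$ and $d(\widehat\theta,\theta')\le q_1(\theta')$. Let $\mathcal C$ be the smallest closed interval containing $\tau(\theta')\pm q_2(\theta')$ for every accepted $\theta'$. If none is accepted, set $\mathcal C=\{\tau(\widehat\theta)\}$. Finally, define
\[
R(\theta,M)=\omega(\theta,M/\sqrt n)+\max(N_0,\ n\alpha-M\sqrt n)^{-1/2}.
\]

\begin{theorem}\label{t3}
Assume model \eqref{model} and Condition \ref{c1}. The interval $\mathcal C$ is honest and always bounded. Moreover, for every $\theta\in\Theta_B$ with $N\ge N_0$:

(i) for every $\epsilon>0$ there is $M$ such that $P_\theta\{|\mathcal C|>M\,R(\theta,M)\}\le\epsilon$;

(ii) every honest interval has median length at least $c\,R(\theta,c)$ under $P_\theta$.

\noindent The constants do not depend on $N_0$.
\end{theorem}

The lower bound holds at each $\theta$ separately, so $\mathcal C$ is adaptive. The rates $r$ and $R$ differ because the data determine $N$ only to within order $\sqrt n$.

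Take $N_0=1$. If $N\to\infty$ and $N=o(\sqrt n)$, the point estimate is consistent but no honest interval shrinks, since the data cannot rule out that there is a single complier. Once $N$ exceeds a large multiple of $\sqrt n$, the length of $\mathcal C$ drops to $O(n^{-1/6})$ with high probability. At that stage the Wald error is still of constant order.

The proofs give two further conclusions. First, Theorems \ref{t1} and \ref{t3} hold for $\tau(\theta)$ in place of $\ts$, with $q_2=0$, with $r$ and $R$ replaced by $\omega(\theta,M/\sqrt n)$, and with no restriction on $N$. This covers the selection model with no instrument, $\alpha=0$.

Second, normality of the $\eta_{iw}$ is not needed for the upper bounds based on $\widehat\theta$. Suppose only that $E(\eta_{iw}^j\mid e_i)=0,1,0$ for $j=1,2,3$ and that $E|\eta_{iw}|^{9K+45}$ has a fixed bound. Then $\tau(\widehat\theta)$ satisfies the bound in Theorem \ref{t1}(i). If $q_1$ and $q_2$ are maximized over this class, $\mathcal C$ is honest over it and satisfies Theorem \ref{t3}(i).

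\section{Credible Intervals for Sample CACE}

We now turn to equal-tailed credible intervals. If the working correlation is not $\pm1$, a fixed increase in the credibility level gives uniform coverage, even near the singular points of the model.

\begin{theorem}\label{t4}
Assume model \eqref{model} and Condition \ref{c1}, and fix $\tilde\rho\in(-1,1)$. There are $a'>0$ and $n_0$ such that, for $n\ge n_0$, the $1-a'$ credible interval contains $\ts$ with probability at least $1-a$, for every $\rho$ and every $\theta\in\Theta_B$ with $N\ge\sqrt n$. For every $\epsilon>0$ there is $M$ such that its length is at most $M\,r(\theta,M)$ with probability at least $1-\epsilon$. The constants may depend on $\tilde\rho$.
\end{theorem}

\citet{zjz} use $\tilde\rho=1$, following \citet{zj}. Under full compliance this choice is conservative \citep{ir15}. With few compliers the conclusion reverses. Let $s_\rho^2$ be the variance of the individual effects among compliers:
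\[
s_\rho^2=\frac1N\sum_iE[I_i\{Y_i(1)-Y_i(0)-\tau(\theta)\}^2]=s_*^2+\sigma_0^2+\sigma_1^2-2\rho\sigma_0\sigma_1 .
\]
Here $s_*^2$ is the variance among compliers of $(\bm\gamma_1-\bm\gamma_0)^\top\xt_i+(\pi_1-\pi_0)e_i$. Let $\nu=\Phi^{-1}(1-a/2)$.

\begin{theorem}\label{t5}
Assume model \eqref{model} and Condition \ref{c1}. Let $\theta=\theta_n\in\Theta_B$ satisfy $\alpha\to0$, $\sqrt n\alpha\to\infty$, and $\sqrt N\,\omega(\theta,M/\sqrt n)\to0$ for every $M$. Fix $(\rho,\tilde\rho)\ne(1,1)$.

(i) The $1-a$ credible interval has length $\{2\nu s_{\tilde\rho}+o_p(1)\}/\sqrt N$ and coverage probability
\[
2\Phi(\nu s_{\tilde\rho}/s_\rho)-1+o(1).
\]

(ii) If $N\ge N_0$ and $\epsilon>0$, no honest interval has length at most $(1-\epsilon)2\nu s_{-1}/\sqrt N$ with probability tending to one.
\end{theorem}

The assumption on $\omega$ holds if $\pi_*$ is bounded away from zero or, under Condition \ref{c2}, if $|\bm\beta_x|$ is. In this regime $\tilde\rho=1$ under-covers for every $\rho<1$. If the two outcome equations have the same slopes, $\pi_0=\pi_1\neq0$ and $\sigma_0=\sigma_1$, then $s_1=0$. The coverage then tends to zero, although the model for the observed data is correct. The only working correlation that gives nominal coverage for all $\rho$ is $-1$, and by (ii) it has the optimal constant.

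The reason is that the model estimates $\tau(\theta)$ almost entirely from non-compliers. The estimate does not follow the effects of the few compliers in the sample, so heterogeneity in those effects adds to the error.

\section{Discussion}

Under its own assumptions, the latent-index model delivers the large gains seen in simulations, and no method can improve on the rate of the posterior median. Its credible intervals need a different working correlation when compliers are few.

Our guarantees are model based. They average over the errors in \eqref{model}, and are not randomization guarantees for an arbitrary fixed population. Formula \eqref{closed} shows what the gains rest on. The term $|\bm\beta_x|^2$ relies on linearity of the outcome equations, and the terms $\pi_*^2$ and $n^{1/6}$ rely on the absence of skewness in $\eta_{iw}$. We have also assumed a fixed number of bounded covariates and a compactly supported prior. Except in Theorem \ref{t5}, we have not determined the best constants, and we have not studied the procedures numerically.

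\section*{Appendix}
\subsection*{A. Proofs of Lemmas and Theorems}

Let $\ell=\log\Phi$. Given $t+e>0$, the cumulant generating function of $e$ is $s^2/2+\ell(t+s)-\ell(t)$. Hence $\kappa_{11}=\ell'$, $\kappa_{12}=1+\ell''$, $\kappa_{13}=\ell'''$, and $\kappa_{0j}(t)=(-1)^j\kappa_{1j}(-t)$. We use the fact that $\ell''<0$ and $\ell'''>0$ on $\mathbb R$ \citep{sampford}.

Fix $\theta\in\Theta$. At this $\theta$, let $\bm\lambda_w$ be the coefficient vector of the regression defining $S_w$, and let $\bar\kappa_w$ be the mean of $\kappa_{w2}(t_i)$. Both are bounded. For $\theta'\in\Theta$, put
\begin{gather*}
\bm g_w'=\bm\gamma_w'+\pi_w'\bm\lambda_w,\qquad h_w'=\sigma_w'^2+\pi_w'^2\bar\kappa_w,\\
\Psi(\theta')=\big(\bm b',\ (\bm g'_w,\ h'_w,\ S_w\pi_w',\ V_w\pi_w'^2,\ \pi_w'^3)_{w=0,1}\big).
\end{gather*}
The symbol $\Delta$ denotes the value at $\theta'$ minus the value at $\theta$. Write $\bm\pi=(\pi_0,\pi_1)$, $k=3K+14$ and $\Ba_L=\{\theta'\in\Theta:d(\theta,\theta')\le L/\sqrt n\}$.

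\begin{lemma}\label{geo}
For $\theta',\theta''\in\Theta$:

(a) $d(\theta,\theta')\asymp|\Delta\Psi|$, and $d(\theta',\theta'')\le C|\Psi(\theta')-\Psi(\theta'')|+C|\Delta\bm b|\,|\bm\pi'-\bm\pi''|$.

(b) $\mathrm{TV}(P_\theta,P_{\theta'})\le C\sqrt n\,d(\theta,\theta')$.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{geo}:}

(a) Let $\bm\zeta_i=(t_i,(m_{iw},v_{iw},\pi_w^3)_{w=0,1})$. By \eqref{cum}, $\bm\mu_i$ is a smooth function of $\bm\zeta_i$. The converse also holds, because $P(W_i=1)=\Phi(t_i)$ and $\kappa_{w3}\ne0$. Both vectors range over fixed compact sets, so $|\bm\mu_i'-\bm\mu_i''|\asymp|\bm\zeta_i'-\bm\zeta_i''|$. Now
\begin{align*}
m'_{iw}&=\bm g_w'^\top\xt_i+\pi_w'\{\kappa_{w1}(t_i)-\bm\lambda_w^\top\xt_i\}+\pi_w'\{\kappa_{w1}(t_i')-\kappa_{w1}(t_i)\},\\
v'_{iw}&=h_w'+\pi_w'^2\{\kappa_{w2}(t_i)-\bar\kappa_w\}+\pi_w'^2\{\kappa_{w2}(t_i')-\kappa_{w2}(t_i)\}.
\end{align*}
In each line the first two terms are orthogonal as vectors indexed by $i$. Without the last terms, Condition \ref{c1} would make the root mean square of $|\bm\zeta_i'-\bm\zeta_i''|$ comparable to $|\Psi(\theta')-\Psi(\theta'')|$.

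Between $\theta'$ and $\theta''$, the last terms change by at most $C|\bm b'-\bm b''|+C|\Delta\bm b||\bm\pi'-\bm\pi''|$. This gives the upper bounds. Between $\theta'$ and $\theta$, they change by at most $C|\Delta\bm b|$. The coordinates $t_i$ show that $|\Delta\bm b|\le Cd(\theta,\theta')$, and the lower bound follows.

(b) We treat $w=1$; the other case is symmetric. Drop subscripts, and put $\varsigma^2=\sigma^2+\pi^2$ and $z=(y-\bm\gamma^\top\xt)/\varsigma$. The density of $Y$ given $W=1$ is
\[
f(y)=\frac{\phi(z)}{\varsigma\,\Phi(t)}\,\Phi\Big(\frac{\varsigma t+\pi z}{\sigma}\Big).
\]
Parametrize $f$ by $(t,m,v,\pi)$ on the open set $v>\pi^2\kappa_{12}(t)$. On compact subsets, $f$ has uniformly Gaussian tails, and each parameter derivative of $\log f$ is bounded by a polynomial in $|y|$. The cumulant generating function of $f$ is
\[
ms+vs^2/2+\{\ell(t+\pi s)-\ell(t)-\pi s\ell'(t)-\pi^2s^2\ell''(t)/2\}.
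\]
Its first two derivatives in $\pi$ vanish at $\pi=0$. By uniqueness of Laplace transforms, so do those of $f$, and hence those of $\log f$. Taylor's theorem gives $|\partial_\pi\log f|\le C\pi^2(1+|y|)^C$.

Thus $\|\partial_\pi\sqrt f\|_{L^2}\le C\pi^2$, and the other first derivatives of $\sqrt f$ are bounded in $L^2$. It follows that $\sqrt f$ is locally Lipschitz in $(t,m,v,\pi^3)$, and so Lipschitz on compact sets. The Hellinger distance for unit $i$ is therefore at most $C|\Delta\bm\zeta_i|$. Squared Hellinger distance is subadditive over independent units, which proves (b).

\begin{lemma}\label{fun}
(a) If $d(\theta,\theta')\le u$, then $|\Delta\tau|\le C\omega(\theta,Cu)$.

(b) If $\theta\in\Theta_B$ and $u$ is below a small constant, there is $\theta'\in\Theta$ with $\bm b'=\bm b$, $d(\theta,\theta')\le Cu$ and $|\Delta\tau|\ge c\,\omega(\theta,u)$.

(c) If $N>0$ and $M\ge4$, then $P_{\theta,\rho}\{|\ts-\tau(\theta)|>M/\sqrt N\}\le C/\sqrt M$.
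\end{lemma}

\subsubsection*{Proof of Lemma \ref{fun}:}

Put $\Lambda_w=\bar e(\bm b)-\bm\lambda_w^\top\bar{\bm x}(\bm b)$. By \eqref{tau},
\begin{equation}\label{lin}
\Delta\tau=(\Delta\bm g_1-\Delta\bm g_0)^\top\bar{\bm x}(\bm b)+\Lambda_1\Delta\pi_1-\Lambda_0\Delta\pi_0+O(|\Delta\bm b|).
\end{equation}
Part (a) follows from Lemma \ref{geo}(a), \eqref{range} and the boundedness of $\tau$.

For (b), suppose $\omega_1\ge\omega_0$; the other case is symmetric. Let $l_i=\bm\beta^\top\xt_i$. The event $e_i>-l_i-\alpha$ consists of being a complier or an always-taker, and compliers have $e_i\le-l_i$. Therefore
\begin{align*}
\kappa_{11}(t_i)-E(e_i\mid I_i=1)&\ge\kappa_{11}(l_i+\alpha)-E(e_i\mid I_i=1)\\
&\ge\Phi(l_i)\{\kappa_{11}(l_i)+l_i\}\ge c .
\end{align*}
Average this with the weights $E(I_i)/N\le C/n$. The Cauchy--Schwarz inequality gives $-\Lambda_1\ge c-CS_1$, and this extends to $\alpha=0$ by continuity.

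If $S_1$ is below a small constant, move $\pi_1$ to the maximizer in the definition of $\omega_1$, keeping $\bm b$, $\pi_0$, $\bm g_w$ and $h_w$ fixed. Then $|\Delta\tau|=|\Lambda_1|\omega_1\ge c\omega$. Otherwise $\omega_1\le Cu$, and it suffices to add $u$ to the intercept in $\bm\gamma_1$. In both cases $d\le Cu$ by Lemma \ref{geo}(a), and $\theta'\in\Theta$ because $|\Delta\theta|\le Cu^{1/3}$.

For (c), let $\xi_i=I_i\{Y_i(1)-Y_i(0)-\tau(\theta)\}$. Then $\sum_i\xi_i$ has mean zero and variance at most $CN$, so $P(|\sum_i\xi_i|>\sqrt{MN})\le C/M$. The event $1\le n_{co}<N/\sqrt M$ is empty unless $N>\sqrt M$. In that case its probability is at most $P(n_{co}<N/2)\le4/N\le4/\sqrt M$. Outside these two events the stated bound on $|\ts-\tau(\theta)|$ holds.

\begin{lemma}\label{ls}
For $\theta\in\Theta$ and $L\ge1$, $P_\theta(\widehat\theta\notin\Ba_L)\le CL^{-k-1}$.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{ls}:}

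Let $G(\theta')=n^{-1}\sum_i\{\bm O_i-\bm\mu_i(\theta)\}^\top\Delta\bm\mu_i$. The definition of $\widehat\theta$ implies $d(\widehat\theta,\theta)^2\le2G(\widehat\theta)$. The $\bm O_i$ have bounded moments of order $k+1$, so the Marcinkiewicz--Zygmund inequality gives
\[
\|G(\theta')-G(\theta'')\|_{k+1}\le C\,d(\theta',\theta'')/\sqrt n .
\]
Let $u=L/\sqrt n$. By Lemma \ref{geo}(a), the map $\theta'\mapsto(\Psi(\theta'),u\bm\pi')$ sends $\Ba_L$ into a ball of radius $Cu$ in $\mathbb R^k$. On $\Ba_L$, the distance $d$ is at most $C$ times the distance between images. Hence $\Ba_L$ has a $2^{-j}u$-net with at most $C2^{jk}$ points.

Linking each net point to a nearest point of the preceding net gives
\[
\Big\|\sup_{\Ba_L}|G|\Big\|_{k+1}\le\frac{Cu}{\sqrt n}\sum_{j\ge0}2^{jk/(k+1)}2^{-j}\le\frac{CL}n .
\]
If $\widehat\theta\in\Ba_{2L}\setminus\Ba_L$, then $\sup_{\Ba_{2L}}|G|\ge L^2/(2n)$. This has probability at most $CL^{-k-1}$. Summing over $L,2L,4L,\ldots$ completes the proof.

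Lemmas \ref{geo}(a), \ref{fun}(a), \ref{fun}(c) and \ref{ls} use only the moment assumptions at the end of Section 5, and not normality of the $\eta_{iw}$.

\begin{lemma}\label{post}
Let $\theta\in\Theta_B$, $L\ge4$ and $\chi>0$, and let $\delta>0$ be below a small constant.

(a) $\Pi(\Ba_L)\le C(L/\delta)^k\Pi(\Ba_\delta)$, and $\Pi(\Ba_L\cap\{\alpha'\le\chi/\sqrt n\})\le C\chi(L/\delta)^k\Pi(\Ba_\delta)$.

(b) For any function $0\le f(\theta',\D)\le1$,
\[
E_\theta\int_{\Ba_L}f\,d\Pi(\theta'\mid\D)\le C\delta+\frac1{\Pi(\Ba_\delta)}\int_{\Ba_L}E_{\theta'}f(\theta',\D)\,d\Pi(\theta').
\]

(c) $E_\theta\Pi(\Ba_L^c\mid\D)\le C\delta+C\delta^{-k}/L$.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{post}:}

(a) Let $x_w(u)$ be the positive root $x$ of
\[
x\{S_w+V_w(|\pi_w|+x)+\pi_w^2+x^2\}=u .
\]
Then $x_w(u)\le u^{1/3}$, and $x_w(Ju)\le Jx_w(u)$ for $J\ge1$. The constraint defining $\omega_w(\theta,u)$ holds whenever $|y-\pi_w|\le x_w(u)/5$.

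Conversely, put $x=\big||y|-|\pi_w|\big|$. We have $|y-\pi_w|\ge x$, $|y^2-\pi_w^2|\ge x(|\pi_w|+x)/2$ and $|y^3-\pi_w^3|\ge x(\pi_w^2+x^2)/2$. So the constraint implies $x\le2x_w(u)$.

By Lemma \ref{geo}(a), the $d$-ball of radius $u$ around $\theta$ lies in the set
\[
|\Delta\bm b|,|\Delta\bm g_w|,|\Delta h_w|\le Cu,\qquad\big||\pi_w'|-|\pi_w|\big|\le Cx_w(u).
\]
For small $u$ it contains the following subset of $\Theta$:
\begin{equation}\label{inner}
|\Delta\bm b|,|\Delta\bm g_w|,|\Delta h_w|\le cu,\qquad\Delta\alpha\ge0,\qquad|\Delta\pi_w|\le cx_w(u).
\end{equation}
The change of variables from $\theta'$ to $(\bm b',\bm g_w',h_w',\pi_w')$ has Jacobian one. Both sets therefore have volume of order $u^{3K+6}x_0(u)x_1(u)$, which gives the first bound. Restricting $\alpha'$ to $[0,\chi/\sqrt n]$ multiplies the upper bound on the volume by at most $C\chi/L$, which gives the second.

(b) For $A\subset\Theta$, let $\bar p_A(\D)$ be the integral of the likelihood over $A$ with respect to $\Pi$. Let $P_A$ have density $\bar p_A/\Pi(A)$. If $A\subset\Ba_\delta$, Lemma \ref{geo}(b) gives
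\begin{equation}\label{mix}
\mathrm{TV}(P_\theta,P_A)\le C\delta .
\end{equation}
Take $A=\Ba_\delta$, replace $P_\theta$ by $P_A$, and use $\bar p_A\le\bar p_\Theta$ and Bayes' formula.

(c) Let $A=\Ba_\delta$ and $T=\Ba_{2L}\setminus\Ba_L$. Since $\bar p_A\bar p_T/\bar p_\Theta\le\min(\bar p_A,\bar p_T)$,
\[
\int\Pi(T\mid\D)\,dP_A\le P_A(\widehat\theta\notin\Ba_{L/2})+\frac{\Pi(T)}{\Pi(A)}\sup_{\theta'\in T}P_{\theta'}(\widehat\theta\in\Ba_{L/2}).
\]
In each of the two events, $\widehat\theta$ is more than $L/(4\sqrt n)$ from the parameter generating the data. By Lemma \ref{ls} and part (a), the right side is at most $C\delta^{-k}/L$. Sum over $L,2L,4L,\ldots$ and then apply \eqref{mix}.

\subsubsection*{Proof of Theorem \ref{t1}:}

(i) Let $(\theta',\tau')$ be a posterior draw of $(\theta,\ts)$. Consider the three events
\[
\theta'\in\Ba_L,\qquad\alpha'>\chi/\sqrt n,\qquad|\tau'-\tau(\theta')|\le M_1/\sqrt{N(\theta')} .
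\]
Apply Lemma \ref{post}(c) to the first, and Lemma \ref{post}(a,b) to the other two. For the third, take $f$ to be its conditional failure probability given $(\theta',\D)$. Then $E_{\theta'}f\le C/\sqrt{M_1}$ by Lemma \ref{fun}(c). The probability, over data and draw, that any event fails is at most
\[
C\delta+C\delta^{-k}/L+C(L/\delta)^k(\chi+M_1^{-1/2}).
\]
This can be made arbitrarily small by choosing $\delta$, $L$, $\chi$ and $M_1$ in that order.

On the three events, $\alpha\le\alpha'+CL/\sqrt n\le(1+CL/\chi)\alpha'$, so $N(\theta')$ is at least a constant multiple of $N(\theta)$. With Lemma \ref{fun}(a), we conclude that for every $\epsilon>0$ there is $M$ with
\begin{equation}\label{contract}
E_\theta\Pr\{|\tau'-\tau(\theta)|>M\,r(\theta,M)\mid\D\}\le\epsilon .
\end{equation}
By Markov's inequality, the posterior median is within $Mr(\theta,M)$ of $\tau(\theta)$ with probability at least $1-2\epsilon$. Lemma \ref{fun}(c) finishes the proof of (i).

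(ii) Let $\rho=0$, and condition on $\D$ and all the $e_i$. If $n_{co}\ge1$, the missing outcomes of the compliers make $\ts$ normal with variance at least $c/n_{co}$. Also $E\sqrt{n_{co}}\le\sqrt N$ and $P(n_{co}=0)\le e^{-N}$. Hence for a small constant $c_1$, any data-dependent interval $\mathcal J$, and any $\theta\in\Theta$ with $N\ge1$,
\begin{equation}\label{anti}
P_{\theta,0}(\ts\in\mathcal J,\ |\mathcal J|\le c_1/\sqrt N)\le e^{-1}+Cc_1\le0.38 .
\end{equation}

Take $\theta'$ from Lemma \ref{fun}(b) with $u=c_2/\sqrt n$. For small $c_2$, Lemma \ref{geo}(b) gives $\mathrm{TV}(P_\theta,P_{\theta'})\le0.01$. Let $L$ be a large constant. If $\omega(\theta,u)\le L/\sqrt N$, the claim follows from \eqref{anti}.

Otherwise, since $N(\theta')=N(\theta)$, Lemma \ref{fun}(b,c) gives
\begin{equation}\label{two}
P_{\vartheta,0}\{|\ts-\tau(\vartheta)|>|\Delta\tau|/4\}\le0.01\quad\text{for }\vartheta=\theta,\theta'.
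\end{equation}
Suppose $|\widehat\tau-\ts|<|\Delta\tau|/4$ with probability above $3/4$ under both laws. Then the disjoint events $|\widehat\tau-\tau(\vartheta)|<|\Delta\tau|/2$, for $\vartheta=\theta,\theta'$, have $P_\theta$-probabilities at least $0.74$ and $0.73$. This is impossible, and $|\Delta\tau|\ge c\,r(\theta,c_2)$ in this case.

\subsubsection*{Proof of Theorem \ref{t2}:}

Put $Q=\alpha+|\bm\beta_x|^2$ and $u=M/\sqrt n$. Expanding about $\beta_0$, uniformly in $i$ and $\beta_0$ as $Q\to0$,
\begin{equation}\label{taylor}
\kappa_{w1}(t_i)=(\text{affine in }\bm x_i)+\kappa_{w1}'(\beta_0)\,\alpha Z_i+\tfrac12\kappa_{w1}''(\beta_0)(\bm\beta_x^\top\bm x_i)^2+o(Q).
\end{equation}
Thus $S_w\le CQ$. Similarly $V_w\le C(\alpha+|\bm\beta_x|)$, so $V_w(|\pi_w|+x)\le C(Q+\pi_w^2+x^2)$. With $x_w$ as in the proof of Lemma \ref{post},
\[
\omega_w(\theta,u)\ge x_w(u)/5\ge c\min\{u/(Q+\pi_w^2),\,u^{1/3}\}.
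\]
This is the lower bound.

Since $|y^3-\pi^3|\ge\frac34\pi^2|y-\pi|$, we also have $\omega_w\le C\min\{u/(S_w+\pi_w^2),u^{1/3}\}$. It remains to show that $S_w\ge cQ$ under Condition \ref{c2}.

Under the limit law, $Z$ and the monomials in $\bm x$ of degree at most two are linearly independent. The two derivatives in \eqref{taylor} are bounded away from zero. Hence $S_w\ge cQ$ for large $n$ and all $Q\le Q_0$, for some $Q_0>0$.

On the compact set $Q\ge Q_0$, $S_w$ converges uniformly in $\bm b$ to a continuous limit. That limit vanishes only if $\kappa_{w1}(\beta_0+\bm\beta_x^\top\bm x+\alpha Z)$ is almost surely affine in $\bm x$ alone. Strict monotonicity of $\kappa_{w1}$ would force $\alpha=0$. Strict convexity or concavity would force $\bm\beta_x=\bm0$, because $F$ has a density. The limit is therefore bounded away from zero.

\subsubsection*{Proof of Theorem \ref{t3}:}

Honesty follows from a union bound. Lemmas \ref{ls} and \ref{fun}(c) give $q_1\le C/\sqrt n$ and $q_2(\theta')\le C/\sqrt{N(\theta')}$. In particular, $\mathcal C$ is bounded.

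(i) By Lemma \ref{ls}, for large $L$ every accepted $\theta'$ lies in $\Ba_L$ with probability at least $1-\epsilon$. Such a $\theta'$ satisfies $|\Delta\tau|\le C\omega(\theta,CL/\sqrt n)$ and $N(\theta')\ge c\max(N_0,n\alpha-CL\sqrt n)$. This bounds the length.

(ii) Let $\mathcal J$ be honest. By \eqref{anti} and $a\le0.1$,
\begin{equation}\label{len}
P_\theta(|\mathcal J|>c_1/\sqrt N)\ge0.52 .
\end{equation}
We bound the median length by each term of $R(\theta,c_2)$ in turn, for small $c_2$.

If $\alpha>2c_2/\sqrt n$, then $n\alpha-c_2\sqrt n\ge cN$, and \eqref{len} handles the second term. Otherwise, decrease $\alpha$ until $N=N_0$. By Lemma \ref{geo}, this changes the law of the data by at most $0.01$ in total variation. Applying \eqref{len} at the new parameter gives $P_\theta(|\mathcal J|>c_1/\sqrt{N_0})\ge0.51$.

If $\omega(\theta,c_2/\sqrt n)\le L/\sqrt N$, then \eqref{len} also handles the first term. Otherwise \eqref{two} holds. With $P_\theta$-probability at least $1-0.11-0.12$, the interval then comes within $|\Delta\tau|/4$ of both $\tau(\theta)$ and $\tau(\theta')$. On that event its length is at least $|\Delta\tau|/2\ge c\,\omega(\theta,c_2/\sqrt n)$.

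\subsubsection*{Proof of Theorem \ref{t4}:}

The length bound follows from \eqref{contract} and Markov's inequality. For coverage, let $\epsilon=a/20$. By Lemma \ref{fun}(c), choose $M_1$ so that $|\ts-\tau(\theta)|\le M_1/\sqrt N$ with probability at least $1-\epsilon$. Let $H$ be the event that a posterior draw exceeds $\tau(\theta)+M_1/\sqrt N$. We show that $\Pr(H\mid\D)$ exceeds a positive constant with probability at least $1-5\epsilon$. The lower tail is symmetric, and any smaller $a'/2$ then works.

Choose $\delta$ so that the bound in \eqref{mix} is at most $\epsilon$. Within the set \eqref{inner}, with $u=\delta/\sqrt n$, require $\Lambda_1\Delta\pi_1\ge0$ and $\Lambda_0\Delta\pi_0\le0$. Also require the intercept of $\Delta\bm g_1$ to exceed $cu/2$, and restrict $\Delta\bm b$ and the other coordinates of the $\Delta\bm g_w$ to a sufficiently smaller multiple of $u$. The resulting set $A$ has $\Pi(A)\ge c\,\Pi(\Ba_\delta)$. On $A$ we have $\Delta\tau\ge0$ by \eqref{lin}, and $N(\theta')\asymp N$ because $\alpha\ge c/\sqrt n$.

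Let $\theta'\in A$. Under $P_{\theta',\tilde\rho}$, given $\D$ and the $e_i$ with $n_{co}\ge1$, the variable $\ts$ is normal with some mean $U$ and variance at least $c(1-\tilde\rho^2)/n_{co}$. By its symmetry about $U$ and Lemma \ref{fun}(c), the event
\[
\mathcal E=\{1\le n_{co}\le M_2N,\ \ U\ge\tau(\theta)-M_2/\sqrt N\}
\]
has probability at least $1-\epsilon$ when $M_2$ and $n$ are large. On $\mathcal E$, the conditional probability of $H$ is at least a constant $p_0>0$. By Markov's inequality, $\Pr(H\mid\D,\theta'\in A)\ge p_0/2$ with $P_A$-probability at least $1-2\epsilon$.

By Lemma \ref{post}(c), choose $L$ so that $\Pi(\Ba_L\mid\D)\ge1/2$ with $P_\theta$-probability at least $1-\epsilon$. By Lemma \ref{post}(a), for a small constant $\chi$,
\[
P_A(\bar p_A<\chi\,\bar p_{\Ba_L})\le\chi\,\Pi(\Ba_L)/\Pi(A)\le\epsilon .
\]
Using \eqref{mix}, we obtain $\Pr(H\mid\D)\ge\chi p_0/4$ with $P_\theta$-probability at least $1-5\epsilon$.

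\subsubsection*{Proof of Theorem \ref{t5}:}

Let $d_{BL}$ be the bounded Lipschitz distance. We first show that, along any sequence in $\Theta$ with $\alpha\to0$ and $N\to\infty$,
\begin{equation}\label{clt}
d_{BL}\big[\mathrm{Law}_{\theta,\rho}\{\sqrt N(\ts-\tau(\theta))\mid\D\},\ \mathcal N(0,s_\rho^2)\big]\stackrel p\longrightarrow0 .
\end{equation}
Given $(W_i,Y_i)$, the variable $e_i$ is a normal variable truncated to a half-line. Before truncation its mean is $O(1+|Y_i|)$ and its variance is bounded away from zero. Its density is thus at most $C(1+|Y_i|)$, which gives $E(I_i\mid\D)\le C\alpha(1+|Y_i|)$.

Let $\xi_i$ be as in the proof of Lemma \ref{fun}, and put $\bar\xi_i=E(\xi_i\mid\D)$. We have $E|\xi_i|^j\le C\alpha$ for $1\le j\le4$. Two applications of the Cauchy--Schwarz inequality give
\[
E\bar\xi_i^2\le E\{E(I_i\mid\D)E(\xi_i^2\mid\D)\}\le C\alpha^{3/2}.
\]
The $\bar\xi_i$ are independent and their sum has mean zero. Hence $\sum_i\bar\xi_i=o_p(\sqrt N)$ and $\sum_i\bar\xi_i^2=o_p(N)$. Also
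\[
\sum_iE(\xi_i^2\mid\D)=Ns_\rho^2+O_p(\sqrt N),\qquad\sum_iE(|\xi_i|^3\mid\D)=O_p(N).
\]
The $\xi_i$ are independent given $\D$, and $n_{co}/N\to1$ in probability. Lyapunov's theorem gives \eqref{clt}, with Chebyshev's inequality covering subsequences on which $s_\rho\to0$.

Now fix $L$. Uniformly over $\theta'\in\Ba_L$ we have $|\Delta\theta|=O(n^{-1/6})$ and $|\Delta\bm b|=O(n^{-1/2})$. It follows that $N(\theta')/N\to1$ and $s_{\tilde\rho}(\theta')-s_{\tilde\rho}(\theta)\to0$. By Lemma \ref{fun}(a), $\sqrt N\Delta\tau\to0$.

Let $f(\theta',\D)$ be the distance in \eqref{clt} at $(\theta',\tilde\rho)$, truncated at one. Since \eqref{clt} holds along every sequence, $\sup_{\Ba_L}E_{\theta'}f\to0$. Apply Lemma \ref{post}, letting $n\to\infty$, then $L\to\infty$, then $\delta\to0$. The posterior law of $\sqrt N\{\tau'-\tau(\theta)\}$ is then within $o_p(1)$ of $\mathcal N(0,s_{\tilde\rho}^2)$ in $d_{BL}$. The endpoints of the credible interval are therefore
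\[
\tau(\theta)\pm\{\nu s_{\tilde\rho}+o_p(1)\}/\sqrt N .
\]
At least one of $s_\rho$ and $s_{\tilde\rho}$ is bounded away from zero, so \eqref{clt} at $(\theta,\rho)$ gives (i).

The algorithm of \citet{zjz} replaces each imputed complier's $e_i$ by its conditional mean. This changes the imputed effects by conditionally independent, centered amounts of size $O(\alpha)$. It changes their average by $O_p(\alpha/\sqrt N)$, so (i) applies to that algorithm as well.

For (ii), take $\rho=-1$, which leaves the law of the data unchanged. By \eqref{clt}, any interval $\mathcal J$ has conditional coverage at most $2\Phi\{\sqrt N|\mathcal J|/(2s_{-1})\}-1+o_p(1)$. The stated length would make its coverage at most $2\Phi\{(1-\epsilon)\nu\}-1+o(1)$, which is eventually below $1-a$.

\end{document}
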